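# SHORT PROOFS OF THE SHARP LIMITS OF DPO UNDER AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much analysis is needed to show that direct preference optimization (DPO) misallocates mass once responses are merged into classes? A recent paper proves three sharp results on this problem: amplification on paths, local stability on cycles, and a gap between shared and instancewise weights. We prove all three by one elementary argument. A variance identity controls the comparison link, and a bound on disjoint pairs of classes turns score gaps into regret at every temperature. On cycles, a block-by-block comparison of two environments replaces implicit differentiation and compactness over spaces of measures. The argument treats all small-support common laws and all fixed target coefficients together. It also strengthens the shared-weight theorem: the radii become explicit, and the rate constants no longer depend on the balance of the weights.

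## 1 INTRODUCTION

A policy has large regret if it treats many equally good pairs of classes differently. This observation drives every lower bound below.

Anonymous (2027), called *the source* here, studies population DPO on $n$ classes whose rewards have a common within-class variance $V$. Its Theorem 1 shows that the best regret on a path has order $\min\{n^2V^2,1\}$, although all comparisons are fitted exactly. Its Theorems 2 and 3 give the order $\min\{n^2V^2\xi^2,1\}$ on a cycle whose means move by $\xi$, first for equal weights and then for the best shared balanced weights. The source presents the three together as its main result, so we prove all of them and keep their numbering.

**Pairs in place of factorizations.** The source converts score error to regret in three ways: a product formula with geometric-law estimates, a conditional KL decomposition, and a two-environment count of exceptional classes. Lemma B.2(ii) replaces all three. It never computes the normalizing constant of the fitted policy.

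**Comparison in place of sensitivity analysis.** The source's longest arguments differentiate an implicitly defined cycle flow. Uniformity then comes from compactness over six measures, with a seventh for general laws. We never differentiate the flow. The drift across a block equals a correction supplied by the flow minus a defect of the link. When the block is stretched, the defect grows at logarithmic rate above $2$, while the correction from a fixed flow grows at rate at most $2$. Ordering the flows of the two environments then gives the shared-weight lower bound. The equal-weight lower bound follows by rotating the cycle.

Appendices B and C contain the complete proofs.

## 2 RELATED LITERATURE

**The results being reproved.** The model, constructions, and rates are due to Anonymous (2027). So are the extensions to general target coefficients and laws (its Proposition 5 and Corollary 5). Our upper bounds and recovery weights follow its arguments in shortened form. Splitting by temperature and bounding the nonnegative KL integrand also occur there (its Appendix C.1 and Eq. (120)). Its Eqs. (112)–(113) contain an averaged, first-order form of the competition between defect and correction. Our additions are the single pairing bound, the exact blockwise comparison, and the reduction by rotation. We know of no other proof of these theorems.

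**Mixtures and attenuation.** DPO (Rafailov et al., 2023) fits a Bradley–Terry model (Bradley & Terry, 1952), and aggregation turns the data into a logistic mixture. Our variance identity is the classical attenuation formula for such mixtures (Neuhaus et al., 1991). Shirali et al. (2025, Eq. (14), Lemma 5.3) use related variance approximations for DPO. Gölz et al. (2025) obtain unbounded utility distortion under unfavorable sampling of pairs.

**Projection and circulation.** The view of ranking residuals as flows is standard (Jiang et al., 2011). Pukdee et al. (2026) describe misspecified Bradley–Terry fitting as a KL projection, and Wills et al. (2026) bound its excess logistic risk through triangle curl. Apart from calculus, the only result we use without proof is the lemma of Hoeffding (1963): if $X$ takes values in an interval of length $M$, then $\log\mathbb E e^{X-\mathbb EX}\le M^2/8$.

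## 3 MAIN RESULTS

### 3.1 Model, target, and fitted policy

Fix $\beta>0$ and a centered finite-support law $\nu$ on $[-h,h]$ with variance $V$. **Throughout, $h\le1/25$.** This range contains all the ranges of the source's three theorems (Appendix A). Its two-point law $\pm\epsilon$ is the case $h=\epsilon$, $V=\epsilon^2$.

There are $n=3J$ classes, with $J\ge2$. We index them by $i=3k+t$, where $0\le k<J$ and $t\in\{0,1,2\}$. A fine response $(i,u)$ has reference mass $\nu(u)/n$ and reward $\mu_i+u$. For independent $U,U'\sim\nu$, put

$$\sigma(t)=\frac1{1+e^{-t}},\qquad D=U-U',\qquad F(t)=\mathbb E\,\sigma(t+D),\qquad g=\operatorname{logit}F.$$

Edge $i$ joins class $i$ to class $i+1$. Its comparison probability is $Q_i=F(\Delta_i)$, where $\Delta_i=\mu_{i+1}-\mu_i$. The *path* has edges $0,\dots,n-2$. The *cycle* also has edge $n-1$, with indices read modulo $n$.

Write $\mathsf S(a)_i=e^{a_i}/\sum_le^{a_l}$ and $\operatorname{osc}(a)=\max a-\min a$. The fine KL-regularized optimum is proportional to $\nu(u)e^{(\mu_i+u)/\beta}$, so its class marginal is $q=\mathsf S(\mu/\beta)$. Regret is defined by

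$$\mathrm{Reg}_\mu(p)=\beta\,\mathrm{KL}(p\|q).$$

Edge weights $w_i$ are positive and sum to one. Population DPO at temperature $\tau>0$ returns $p_{w,\tau}=\mathsf S(v/\tau)$, where $v$ minimizes

$$\sum_iw_i\{\log(1+e^{x_i})-Q_ix_i\},\qquad x_i=v_{i+1}-v_i.\tag{1}$$

Scores matter only up to an additive constant. Set

$$\mathcal R(w,\mu)=\inf_{\tau>0}\mathrm{Reg}_\mu(p_{w,\tau}).$$

An *allowed loss* replaces the braces in (1) by a differentiable conditional risk with derivative $(\sigma(x_i)-Q_i)\,a_\ell(x_i)$, where $0<a_\ell<\infty$. Let $\mathcal R^{\mathsf{env}}$ be the infimum of regret over all allowed losses, weights, finite global minimizers, and temperatures.

The baseline means are $\mu^0_{3k+t}=t$. Our lower bounds use the constant

$$\gamma_\beta=\frac{\min\{\beta,1/(4\beta)\}}{12Z_\beta},\qquad Z_\beta=\frac{1+e^{1.01/\beta}+e^{2.02/\beta}}3.$$

In particular, $\gamma_1>1/181$.

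### 3.2 Amplification on paths

**Theorem 1 (Path rate).** *On the path with means $\mu^0$, every minimizer of every allowed loss, under any weights, fits all comparisons exactly. Moreover,*

$$\frac{\gamma_\beta}{540}\min\{J^2V^2,1\}\le\mathcal R^{\mathsf{env}}\le\min\Big\{\frac{J^2V^2}{200\beta},\ \mathrm{Reg}_{\mu^0}(\mathsf S(0))\Big\},$$

*and $\mathrm{Reg}_{\mu^0}(\mathsf S(0))\le1/(2\beta)$.*

Each block lowers the fitted score by order $V$. The lower bound pairs classes with their copies half a path away.

### 3.3 Stability on cycles

Let $c$ be the unique solution of

$$\sigma(c)+\sigma(2c)=F(1)+F(2).\tag{2}$$

When $J=2L$, define two environments by

$$\mu^\pm_{3k+t}=\begin{cases}(1\pm\xi/2)\,t,&0\le k<L,\\(1\mp\xi/2)\,t,&L\le k<2L.\end{cases}$$

Both satisfy $\|\mu^\pm-\mu^0\|_\infty\le\xi$. Write $\Psi=\min\{n^2V^2\xi^2,1\}$ and $w^{\mathsf{unif}}_i=1/n$.

**Theorem 2 (Equal weights on the cycle).**

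*(i) If $\|\mu-\mu^0\|_\infty\le\xi\le1/16$, the equal-weight score $v$ satisfies*

$$\operatorname{osc}(v/c-\mu)\le100\,nV\xi,\qquad \mathrm{Reg}_\mu(p_{w^{\mathsf{unif}},c\beta})\le\frac{1250}\beta n^2V^2\xi^2.$$

*In addition, $\mathcal R(w^{\mathsf{unif}},\mu)\le(2+2\xi)^2/(8\beta)$. Hence $\mathcal R(w^{\mathsf{unif}},\mu)\le1250\Psi/\beta$.*

*(ii) If $n=6L$, $L\ge2$, and $0\le\xi\le10^{-3}$, then*

$$10^{-9}\gamma_\beta\Psi\le\mathcal R(w^{\mathsf{unif}},\mu^+)\le1250\Psi/\beta.$$

### 3.4 Shared and instancewise weights

For $\kappa\ge3$, let $\mathcal W_\kappa$ contain the cycle weightings with $1/\kappa\le nw_i\le\kappa$ for all $i$. With suprema over $\|\mu-\mu^0\|_\infty\le\xi$, define

$$\mathcal R^{\rm fixed}_\kappa=\inf_{w\in\mathcal W_\kappa}\sup_\mu\mathcal R(w,\mu),\qquad \mathcal R^{\rm adapt}_\kappa=\sup_\mu\inf_{w\in\mathcal W_\kappa}\mathcal R(w,\mu).$$

**Theorem 3 (The cost of sharing weights).** *Let $n=6L$, $L\ge2$, and $0\le\xi\le10^{-3}$. Every weighting with $\min_iw_i\ge V/n$ satisfies*

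$$\max\{\mathcal R(w,\mu^+),\mathcal R(w,\mu^-)\}\ge10^{-9}\gamma_\beta\Psi.\tag{3}$$

*For every $\kappa\ge3$ with $\kappa V\le1$,*

$$\mathcal R^{\rm adapt}_\kappa=0,\qquad10^{-9}\gamma_\beta\Psi\le\mathcal R^{\rm fixed}_\kappa\le1250\Psi/\beta.$$

## 4 DISCUSSION

**What does the shorter proof add?** The source fixes $\kappa$ and obtains an unspecified heterogeneity radius, with a lower constant that depends on $\kappa$. Theorem 3 lets $\kappa$ grow as fast as $1/V$ with unchanged constants. Inequality (3) needs no upper bound on the weights.

**Scope.** We do not revisit the source's auxiliary results, such as its dense-graph bound, three-class example, and nonperiodic path corollary. Our lower bounds use classes with exactly equal means, as do the three original theorems. We have not optimized the constants.

## AI USE STATEMENT

An AI model produced the arguments and text of this paper. The proofs have not been machine-checked.

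## REPRODUCIBILITY STATEMENT

No statement from the source is assumed. Every numerical step evaluates an elementary function at a stated point.

## A EXPLICIT CONSTANTS

The table compares the two sets of statements. Rate constants are given at $\beta=1$. Each explicit range or constant in the source's three theorem statements is matched or improved.

| Quantity | Source | This paper |
|---|---|---|
| Theorem 1, support radius | $h_*\approx0.0378$ | $0.04$ |
| Theorem 1, lower constant | $\approx8.45\times10^{-6}$ | $10^{-5}$ |
| Theorem 1, upper constant | $\log\frac{1+e+e^2}3-1$ | the same |
| Theorem 2(i), support and mean radii | $\bar\epsilon\approx0.0274$ and $1/16$ | $0.04$ and $1/16$ |
| Theorem 2(i), score and regret constants | $\approx1469$ and $\approx2.7\times10^5$ | $100$ and $1250$ |
| Theorem 2(ii), support and mean radii | existence only | $0.04$ and $10^{-3}$ |
| Theorem 3, support radius | existence only | $\min\{0.04,\kappa^{-1/2}\}$ |
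| Theorem 3, mean radius | $\approx7.2\times10^{-5}$ | $10^{-3}$ |
| Theorem 3, lower constant | depends on $\kappa$ | $10^{-9}\gamma_1$ |

If $V=0$, then $F=\sigma$, $c=1$, and $v=\mu$ minimizes every edge risk, so all three theorems are immediate. From now on, $V>0$.

## B LEMMAS

We use the elementary bounds

$$|\sigma''(t)|,\ |\sigma'''(t)|\ \le\ \sigma'(t)\ \le\ \min\{1/4,e^{-|t|}\}.\tag{4}$$

They follow from $\sigma'=\sigma(1-\sigma)$, $\sigma''=\sigma'(1-2\sigma)$, and $\sigma'''=\sigma'(1-6\sigma')$. The variable $D$ is symmetric, with $|D|\le2h$ and $\mathbb ED^2=2V\le2h^2$. By symmetry, $F(-t)=1-F(t)$ and $g$ is odd.

Define the *defect* of a block with means $(0,a,2a)$ by

$$d(a)=g(2a)-2g(a).$$

**Lemma B.1 (The link and its defect).** *We have $0<F'\le F(1-F)$, $g(t)\le t$ for $t\ge0$, and $g(1)\ge1-V/2$. For $|a-1|\le1/2000$,*

$$0.15V\le d(a)\le0.18V,\qquad d'(a)\ge2d(a)+V/100.\tag{5}$$

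*Proof.* Put $X=\sigma(t+D)$. Then $F'=\mathbb EX(1-X)=F(1-F)-\operatorname{Var}X$, so

$$1-g'(t)=\frac{\operatorname{Var}X}{F(t)(1-F(t))}\ge0.\tag{6}$$

Since $g(0)=0$, this gives the first two claims.

Write $X=\sigma(t)+\sigma'(t)(A+B)$, with $A$ odd and $B$ even in $D$. By (4), $\sigma'\le e^{2h}\sigma'(t)\le1.1\sigma'(t)$ within distance $2h$ of $t$. Taylor's theorem therefore gives

$$|A-D|\le\tfrac{1.1}6|D|^3\le h^2|D|,\qquad|B|\le0.55D^2\le1.1h|D|.$$

By symmetry, $\operatorname{Var}(A+B)=\mathbb EA^2+\operatorname{Var}B$. Hence

$$0.996\le(1-h^2)^2\le\frac{\operatorname{Var}X}{2V\sigma'(t)^2}\le(1+h^2)^2+1.21h^2\le1.006.$$

The map $x\mapsto x(1-x)$ is 1-Lipschitz on $[0,1]$, so $|F(1-F)-\sigma'|\le\sigma'|\mathbb EB|\le0.002\sigma'$. Substitution in (6) yields

$$0.99\cdot2V\sigma'(t)\le1-g'(t)\le1.01\cdot2V\sigma'(t).\tag{7}$$

As $\int_0^a2\sigma'=\tanh(a/2)$, we get $1-g(1)\le1.01V\tanh(1/2)\le V/2$.

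Finally, $d(a)=\int_0^a(1-g')-\int_a^{2a}(1-g')$. For $|a-1|\le1/2000$, we have $s_1=\tanh(a/2)\in[0.4619,0.4624]$ and $s_2=\tanh a\in[0.7613,0.7619]$. Thus (7) gives

$$0.154\le2s_1-1.01s_2\le d(a)/V\le2s_1-0.99s_2\le0.1712,$$

$$d'(a)/V\ge0.99(1-s_1^2)-1.01(1-s_2^2)\ge0.353.$$

These imply (5). □

**Lemma B.2 (From scores to regret).**

*(i) For all vectors $s,\mu$, we have $\mathrm{Reg}_\mu(\mathsf S(s/\beta))\le\operatorname{osc}(s-\mu)^2/(8\beta)$.*

*(ii) Let $\mu_{3k+t}=a_kt$ with $|a_k-1|\le0.01$. Let $v$ satisfy $v_{3k+2}-v_{3k+3}\le2a_k$ for $0\le k\le J-2$. Suppose there are $N$ disjoint pairs $\{i,i'\}$ with $\mu_i=\mu_{i'}$ and $|v_i-v_{i'}|\ge G\ge0$. Then, for every $\tau>0$,*

$$\mathrm{Reg}_\mu(\mathsf S(v/\tau))\ge\gamma_\beta\min\Big\{\frac Nn\min\{G^2,1\},\ \frac16\Big\}.$$

*Proof.* (i) With $p=\mathsf S(s/\beta)$ and $X=(\mu-s)/\beta$, we have $\mathrm{KL}(p\|q)=\log\mathbb E_pe^{X-\mathbb E_pX}$. Apply Hoeffding's lemma.

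(ii) Let $p=\mathsf S(v/\tau)$ and $\lambda_i=\log(p_i/q_i)=v_i/\tau-\mu_i/\beta+\text{constant}$. Then

$$\mathrm{KL}(p\|q)=\sum_iq_if(\lambda_i),\qquad f(x)=xe^x-e^x+1=\int_0^xse^s\,ds\ge\int_0^{|x|}se^{-s}\,ds.$$

If two values of $\lambda$ differ by at least $\delta\in[0,1]$, one has modulus at least $\delta/2$. At that value, $f\ge\int_0^{\delta/2}(s-s^2)\,ds\ge\delta^2/12$. Also $f\ge0$ and $q_i\ge1/(nZ_\beta)$. So any $M$ disjoint pairs with $\lambda$-gaps at least $\theta/(2\beta)$ force

$$\mathrm{Reg}_\mu(p)\ge\frac{\beta M}{12nZ_\beta}\min\Big\{\frac{\theta^2}{4\beta^2},1\Big\}\ge\gamma_\beta\frac Mn\min\{\theta^2,1\}.$$

If $\tau\le2\beta$, use the given pairs with $\theta=G$. If $\tau>2\beta$, use the $J-1\ge n/6$ pairs $\{3k+2,3k+3\}$ with $\theta=1$. This is valid because

$$\lambda_{3k+3}-\lambda_{3k+2}\ge\frac{2a_k}\beta-\frac{2a_k}\tau\ge\frac1{2\beta}.\qquad\square$$

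**Lemma B.3 (The cycle flow).** *On the cycle, (1) has a minimizer, unique up to a constant. A score is minimizing if and only if there is a number $j$, its flow, with*

$$\sigma(x_i)=Q_i+j/w_i\quad\text{for all }i.\tag{8}$$

*Proof.* Each summand of (1) is nonnegative, strictly convex, and tends to infinity with $|x_i|$. The increments range over the hyperplane $\sum_ix_i=0$, and (8) is the Lagrange condition. □

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 1

By the sign of its derivative, each edge risk has its unique minimum at $x_i=g(\Delta_i)$. Increments on a path are unconstrained, so every minimizer takes these values and fits every comparison. With $b=g(1)\ge0.9$, the score is

$$v_{3k+t}=tb-k\,d(1).$$

**Lower bound.** Pair $i$ with $i+3\lceil J/2\rceil$ for $0\le i<3\lfloor J/2\rfloor$. This gives at least $n/3$ disjoint pairs with equal means. Their score gaps are $\lceil J/2\rceil d(1)\ge0.075JV$. Since $v_{3k+2}-v_{3k+3}=g(2)\le2$, Lemma B.2(ii) applies. The stated constant follows from $0.075^2/3>1/540$.

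**Upper bound.** We have $\operatorname{osc}(v/b-\mu^0)\le Jd(1)/b\le JV/5$. Lemma B.2(i) gives regret at most $J^2V^2/(200\beta)$ at $\tau=b\beta$. As $\tau\to\infty$, the policy tends to $\mathsf S(0)$, whose regret is at most $1/(2\beta)$ by the same lemma. □

### C.2 Proof of Theorem 2(i)

Since $d(1)>0$, the left side of (2) is too small at $g(1)$ and too large at $g(2)/2$. Hence

$$1-V/2\le g(1)<c<g(2)/2\le1.\tag{9}$$

Put $R(t)=\sigma(ct)-F(t)$. Equation (2) says that $R(1)=R(-2)$. Call this value $r_*$.

Taylor's theorem and (4) give $|F'-\sigma'|\le V/4$. The derivative of $s\mapsto s\sigma'(st)$ has modulus at most $(1+|st|)e^{-|st|}\le1$. Thus $|R'|\le(1-c)+V/4\le V$. Each $\Delta_i$ is within $2\xi$ of $1$ or $-2$, so the residuals $r_i=R(\Delta_i)$ satisfy

$$|r_i-r_*|\le2V\xi.\tag{10}$$

With equal weights, (8) reads $\sigma(x_i)-\sigma(c\Delta_i)=nj-r_i$. The differences $x_i-c\Delta_i$ sum to zero, so $nj$ lies between $\min_ir_i$ and $\max_ir_i$. Therefore

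$$|\sigma(x_i)-\sigma(c\Delta_i)|\le4V\xi\le1/2500.$$

Now $|c\Delta_i|\le17/8$, and $\sigma'\ge1/25$ on $[-3,3]$. It follows that $|x_i|\le3$ and $|x_i-c\Delta_i|\le100V\xi$.

Any two classes are joined by at most $n/2$ edges, and $c\ge1/2$. Summing gives $\operatorname{osc}(v/c-\mu)\le100nV\xi$. The regret bounds follow from Lemma B.2(i), applied at $\tau=c\beta$ and in the limit $\tau\to\infty$. □

### C.3 Proof of Theorem 3

Fix $w$ with $\min_iw_i\ge V/n$, and put $a_\pm=1\pm\xi/2$. In either environment $\mu^\pm$, block $k$ has mean increments $a_k,a_k,-2a_k$, where $a_k\in\{a_+,a_-\}$.

**The flow is positive and small.** By (8), the *correction* on edge $i$ is

$$\eta_i:=x_i-g(\Delta_i)=\int_0^{j/w_i}\frac{dy}{(Q_i+y)(1-Q_i-y)}.\tag{11}$$

The drift across block $k$ is then

$$v_{3k+3}-v_{3k}=\eta_{3k}+\eta_{3k+1}+\eta_{3k+2}-d(a_k).\tag{12}$$

Summing around the cycle and using (5) gives $0<\sum_i\eta_i\le nV/3$. All corrections have the sign of $j$, so $j>0$. The integrand in (11) is at least $4$, and $\sum_i1/w_i\ge n^2$ by Cauchy–Schwarz. Hence $4jn^2\le nV/3$, and

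$$0<j/w_i\le1/12.\tag{13}$$

Also $v_{3k+2}-v_{3k+3}=g(2a_k)-\eta_{3k+2}\le2a_k$, as Lemma B.2(ii) requires.

**The defect outgrows the correction.** Fix $y\in[0,1/12]$. For $a\in[a_-,a_+]$, let $Q(a)$ be either $F(a)$ or $F(-2a)$. In both cases $Q\le\sigma(a)<3/4$, and we claim that

$$\frac{d}{da}\log\frac1{(Q+y)(1-Q-y)}=\frac{Q'}{1-Q-y}-\frac{Q'}{Q+y}\le2.\tag{14}$$

Indeed, $F'\le F(1-F)$ gives $0\le Q'\le1-Q\le2(1-Q-y)$ in the first case and $0\le-Q'\le2Q$ in the second.

Thus moving from $a_-$ to $a_+$ multiplies the integrand in (11) by at most $e^{2\xi}$. For the defect, (5) gives $(e^{-2a}d(a))'\ge e^{-2a_+}V/100$ on $[a_-,a_+]$. Integrating,

$$d(a_+)\ge e^{2\xi}d(a_-)+V\xi/100.\tag{15}$$

**Comparing the two environments.** Name their fitted scores $v$ and $\tilde v$ so that the flows satisfy $j\le\tilde j$. On one half of the cycle, the environment of $v$ has $a_k=a_+$ and that of $\tilde v$ has $a_k=a_-$. The weights are shared, so (11), (13), and (14) give $\eta_i\le e^{2\xi}\tilde\eta_i$ on every edge of this half. By (12) and (15), each of its $L$ blocks satisfies

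$$e^{2\xi}(\tilde v_{3k+3}-\tilde v_{3k})-(v_{3k+3}-v_{3k})\ge V\xi/100.\tag{16}$$

The endpoints of these blocks are $L+1$ distinct classes, with mean zero in both environments. Number them $0,\dots,L$ in order, and put $m=\lfloor L/2\rfloor+1$. The pairs $\{l,l+m\}$ with $0\le l<\lceil L/2\rceil$ are disjoint. Summing (16) between the members of a pair shows that its two score differences $T,\tilde T$ obey

$$e^{2\xi}\tilde T-T\ge mV\xi/100\ge nV\xi/1200.$$

Since $1+e^{2\xi}<5/2$, at least one of $|T|,|\tilde T|$ is at least $G=nV\xi/3000$. One of the two environments therefore has at least $L/4=n/24$ pairs with gap at least $G$. In that environment, at every temperature, Lemma B.2(ii) bounds the regret below by

$$\frac{\gamma_\beta}{24}\min\{G^2,1\}\ge10^{-9}\gamma_\beta\Psi.$$

This proves (3). If $\kappa V\le1$, every $w\in\mathcal W_\kappa$ has $\min_iw_i\ge V/n$, which gives the lower bound on $\mathcal R_\kappa^{\rm fixed}$. The upper bound is Theorem 2(i), since $w^{\mathsf{unif}}\in\mathcal W_\kappa$.

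**Instancewise recovery.** Take any $\mu$ with $\|\mu-\mu^0\|_\infty\le\xi$, and use the residuals of Section C.2. We have

$$r_*=\sigma(c)-\sigma(g(1))=\sigma(g(2))-\sigma(2c).$$

By (9), all four arguments lie in $[0,2]$, where $\sigma'\ge1/10$. Hence

$$3r_*\ge\frac{2(c-g(1))+(g(2)-2c)}{10}=\frac{d(1)}{10},$$

so $r_*\ge V/200$. For $\xi\le10^{-3}$, (10) places every $r_i$ in $[r_*/2,3r_*/2]$.

The normalized weights $w_i\propto1/r_i$ therefore belong to $\mathcal W_3\subseteq\mathcal W_\kappa$. With these weights, $v=c\mu$ satisfies (8), and $\tau=c\beta$ returns exactly the target. Thus $\mathcal R^{\rm adapt}_\kappa=0$. □

### C.4 Proof of Theorem 2(ii)

Rotation by $3L$ classes exchanges $\mu^+$ and $\mu^-$ and preserves equal weights. Hence $\mathcal R(w^{\mathsf{unif}},\mu^+)=\mathcal R(w^{\mathsf{unif}},\mu^-)$. Since $1/n\ge V/n$, the lower bound is (3). The upper bound is part (i). □
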